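# The Limits of Margin-Based Generalization for Sine Networks on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a large margin needs in order to guarantee that a two-layer sine network has learned addition modulo $p$. Huang and Li (2025) proved that $\widetilde{\mathcal O}(p)$ samples suffice at constant width. At arbitrary width, with the margin normalized by the largest row $\ell_1$-norm of the output layer, their guarantee needs $\widetilde{\mathcal O}(p^2)$. We show that this gap is unavoidable: for every sequence length and every training set of size $n$, some sine network has normalized margin $0.99$ and accuracy $\mathcal O(n/p^2)$. We then prove upper and lower bounds, matching up to logarithms and a constant factor in the margin, for *every* output norm invariant under row permutations, column permutations and sign changes. At constant margin, the Frobenius norm also needs $\widetilde\Theta(p^2)$ samples, whereas the largest row $\ell_q$-norm needs $\widetilde\Theta(p)$ for each $q>1$. Finally, on sequences of polylogarithmic or greater length, every maximizer of the row-$\ell_1$ margin has vanishing test margin between roughly $p$ and $p^2$ samples.

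## 1 Introduction

Sine activations suit modular addition. Huang and Li (2025) show that two sine units add $m$ tokens modulo $p$ exactly, and that every interpolating sine network of constant width generalizes from $\widetilde{\mathcal O}(p)$ examples. For wide networks they obtain population error $\widetilde{\mathcal O}(p/\sqrt n)$, provided the training margin is a constant fraction of $\|V\|_{1,\infty}$, the largest row $\ell_1$-norm of the output layer.

The second guarantee starts only at $n\approx p^2$, and it is natural to suspect the proof. The extra factor comes from a contraction inequality for arbitrary vector-valued classes. In modular addition, however, the distribution and target are fixed, and all classes can share the same few features.

We show that the loss comes from the norm. A row-wise $\ell_1$ constraint charges no more for giving each class private neurons than for sharing them, and a private sine neuron can store about $p$ examples. This leads to a general rule:

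> *The sample complexity of a margin is $p$ times the number of private neurons that the norm can pay for.*

Our contributions are as follows.

1. **A quadratic lower bound.** For all $m,p\ge2$ and every training set, there are networks with row-$\ell_1$ margin close to $1$ and accuracy $\mathcal O(n/p^2)$ (Thm. 4.1). The sample complexity in Thm. 6.2 of Huang and Li is therefore optimal up to logarithms.

2. **Matching bounds for all symmetric output norms.** We associate with each such norm an explicit effective width $D(\gamma)$, where $\gamma$ is the normalized margin. Large-margin networks can fail almost everywhere below $\widetilde\Theta(pD)$ samples, and all generalize above it (Thms. 5.3–5.4; Tab. 1). This also shows that the parameter-counting bound $\widetilde{\mathcal O}(dp)$ is attained on modular addition itself (Cor. 5.5).

3. **A threshold for margin maximization.** For moderately long sequences and $n=p^\alpha$ with $1<\alpha<2$, the best row-$\ell_1$ training margin is $2-o(1)$, and every network attaining it has vanishing test margin. For $\alpha>2$, every maximizer has constant test margin (Thm. 6.1; Cor. 6.2).

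## 2 Related work

**Sample complexity of modular addition.** The closest work is Huang and Li (2025), whose model we use. Besides the upper bounds above, they prove an $\Omega(p)$ lower bound for label-equivariant learners. Mohamadi et al. (2024) show that equivariant kernel methods need a constant fraction of all inputs, and that quadratic networks with large $\ell_\infty$-margin learn two-token addition from $\widetilde{\mathcal O}(p^{5/3})$ examples. Morwani et al. (2024) derive Fourier features from margin maximization on the complete table. Varma et al. (2023) explain grokking by a critical sample size at which generalizing becomes cheaper than memorizing. Cor. 6.2 is a rigorous instance of that picture.

**Margin bounds.** Foster and Rakhlin (2019) prove the contraction inequality mentioned above and note its optimality over arbitrary classes. Lei et al. (2019) study how the regularizer affects the dependence on the number of classes when the features are fixed. For binary voting classifiers, the bound of Schapire et al. (1998) has been complemented by lower bounds (Grønlund et al., 2019) and made tight (Larsen and Schalburg, 2025). Those lower bounds design a hard hypothesis class and distribution. Ours hold for a given architecture, target and distribution. As in Daniely et al. (2015), they exhibit bad empirical risk minimizers.

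**Techniques.** The lattice classifier behind Thm. 4.1 is an affine version of the closure algorithm of Helmbold et al. (1992). Sampling neurons is Maurey's method (Pisier, 1981), and our choice of sampling density is in the spirit of Nikishin–Maurey factorization (Pisier, 1986). Lem. C.2 is inspired by Littlewood's mixed-norm inequality (see Blei, 2001). The use of $\mathcal O(\log p)$ random frequencies appears in McCracken et al. (2025). We count sign patterns of narrow sine networks as Huang and Li do.

## 3 Model setup

**Notation.** Let $[p]=\{0,\dots,p-1\}$. Throughout, $m,p\ge2$, $n\ge1$, and
$$L=\log(2np),\qquad \mu=\min\{m,p\}.$$
The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. A tilde hides powers of $\log(2nmp/\gamma)$, and never a dependence on the width.

**Task and data.** Tokens $s_1,\dots,s_m$ are independent and uniform on $[p]$. The input is the bag $x=\sum_je_{s_j}$, with label $y(x)=\sum_js_j\bmod p$. Let $\mathcal X_m$ be the set of bags and $P(x)$ the probability of $x$. The largest atom satisfies
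$$P_{\max}:=\max_xP(x)\le \mu!/p^\mu,$$
since adding independent tokens cannot increase it. Unless stated otherwise, the training set $S=(x^{(1)},\dots,x^{(n)})$ is i.i.d. from $P$.

**Model.** A sine network of width $d$ has parameters $\theta=(W,V)\in\mathbb R^{d\times p}\times\mathbb R^{p\times d}$ and scores $s^\theta(x)=V\sin(Wx)$. We write $v_c$ for row $c$ of $V$, so that $\|V\|_{1,\infty}=\max_c\|v_c\|_1$.

**Margins.** Define
$$\gamma_\theta(x)=s^\theta_{y(x)}(x)-\max_{c\ne y(x)}s^\theta_c(x),\qquad \gamma_\theta(S)=\min_i\gamma_\theta(x^{(i)}),\qquad \operatorname{acc}(\theta)=\mathbb P_x[\gamma_\theta(x)>0].$$
For a norm $N$ and $V\ne0$, the *$N$-margin* of $\theta$ is $\gamma_\theta(S)/N(V)$.

## 4 Memorization at constant margin

Our first lower bound loses no logarithm in $n$ and makes no assumption on the training set. App. A outlines all proofs, and App. C proves the lower bounds.

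**Theorem 4.1 (Quadratic lower bound).** *Let $\eta\in(0,1)$ and $d\ge C\eta^{-2}pL$. For every training set $S$ of size $n$, there is a sine network of width $d$ with*
$$\frac{\gamma_\theta(S)}{\|V\|_{1,\infty}}\ge1-\eta\qquad\text{and}\qquad \operatorname{acc}(\theta)\le\frac{Cn}{p^2}.$$

For comparison, Huang and Li certify normalized margin $1/2$ for their exact Fourier solution. Thm. 5.4 extends the lower bound to every width $d\ge2p$ allowed in their theorem, at a polylogarithmic cost in $n$.

## 5 Sample complexity for every output norm

We now ask which normalizations do better. The answer depends only on the values of the norm on a short list of block matrices.

**Definition 5.1 (Admissible norm).** A norm $N$ on $\mathbb R^{p\times d}$ is *admissible* if it is invariant under row permutations, column permutations and sign changes of individual entries, and the all-ones matrix has norm $d$.

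The last condition only fixes the scale. With this scale, networks that are correct on all of $\mathcal X_m$ with constant $N$-margin exist once $d\ge C\log p$ (App. C.3, Step 4).

**Definition 5.2 (Effective width).** For $1\le K\le\min\{p,d\}$, let $E_K\in\mathbb R^{p\times d}$ have $K$ nonzero rows with disjoint supports, each consisting of $\lfloor d/K\rfloor$ equal entries that sum to $1$. Put $\varphi(K)=N(E_K)$. For $\gamma\in(0,1]$, define
$$D^*(\gamma)=\max_{K:\ \gamma\varphi(K)\le1}\ \frac{K}{(\gamma\varphi(K))^2},\qquad D(\gamma)=\min\{d,D^*(\gamma)\}.$$

Thus $\varphi(K)$ is the price of giving private neurons to $K$ classes. Since $\varphi(1)\le1$ (Lem. B.4), the maximum is over a nonempty set and $D(\gamma)\ge1$.

**Theorem 5.3 (Upper bound).** *Let $N$ be admissible and $\gamma,\delta\in(0,1]$. With probability at least $1-\delta$, every sine network of width $d$ with $N$-margin at least $\gamma$ satisfies*
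$$1-\operatorname{acc}(\theta)\le\mathbb P_x\Big[\gamma_\theta(x)<\frac{\gamma N(V)}{10}\Big]\le C\,\frac{p\,D(\gamma/10)\log^5(2nmp/\gamma)+\log(1/\delta)}{n}.$$

**Theorem 5.4 (Lower bound).** *Let $N$ be admissible and $\gamma\in(0,1]$. Suppose that*
$$d\ge CL,\qquad n\le\kappa\,pD(\gamma)/L^4,\qquad nP_{\max}\le1/2.$$
*With probability at least $1-1/p-Cne^{-\kappa p^{1/3}}$, some sine network of width $d$ has $N$-margin at least $\kappa\gamma$ and*
$$\operatorname{acc}(\theta)\le C\Big(\frac{nL^4}{pD(\gamma)}+nP_{\max}+\frac1p\Big).$$

The term $nP_{\max}$ accounts for test inputs that occur in the training set, which every interpolant classifies correctly. Outside that regime, the two theorems locate the sample complexity at $\widetilde\Theta(pD)$, up to a constant factor in the margin.

**Table 1.** Values of Def. 5.2, up to constants depending on $q$. The last column is $pD$ at constant margin and large width.

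| Norm | $N(V)$ | $\varphi(K)$ | $D^*(\gamma)$ for $d\ge p$ | Samples |
|---|---|---|---|---|
| Row $\ell_1$ | $\lVert V\rVert_{1,\infty}$ | $1$ | $p\gamma^{-2}$ | $p^2$ |
| Row $\ell_q$, $1<q\le2$ | $d^{1-1/q}\max_c\lVert v_c\rVert_q$ | $K^{1-1/q}$ | $\min\{\gamma^{-q/(q-1)},\,p^{2/q-1}\gamma^{-2}\}$ | $p$ |
| Largest entry | $d\max_{c,j}\lvert V_{cj}\rvert$ | $K$ | $\gamma^{-2}$ | $p$ |
| Frobenius | $\sqrt{d/p}\,\lVert V\rVert_F$ | $Kp^{-1/2}$ | $p\gamma^{-2}$ | $p^2$ |
| Entrywise $\ell_q$, $q\ge1$ | $d\,(pd)^{-1/q}\lVert \operatorname{vec}V\rVert_q$ | $Kp^{-1/q}$ | $p^{2/q}\gamma^{-2}$ | $p^{1+2/q}$ |

In each row, $K/\varphi(K)^2$ is proportional to a power of $K$ up to constants. It therefore suffices to evaluate it at $K=1$ and at the largest feasible $K$.

**Corollary 5.5 (Parameter counting is tight).** *Let $p\to\infty$, $n\le\operatorname{poly}(p)$ and $d\ge CL$. If $n=o(dp/L^4)$ and $nP_{\max}=o(1)$, then with probability $1-o(1)$ some sine network of width $d$ interpolates $S$ and has accuracy $o(1)$.*

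This is Thm. 5.4 with $N=\|\cdot\|_{1,\infty}$ and $\gamma=d^{-1/2}$, for which $D(\gamma)=d$. It matches Thm. 5.6 of Huang and Li.

**Remark 5.6 (Spectral normalization).** The spectral norm is not admissible, but $\sqrt d\,\|V\|_2\ge\sqrt d\max_c\|v_c\|_2$. By Thm. 5.3, the condition $\gamma_\theta(S)\ge\gamma\sqrt d\,\|V\|_2>0$ therefore gives error $\widetilde{\mathcal O}(p/(\gamma^2n))$ at every width. The Fourier solution of Huang and Li has width $2p$, margin $p$ and $\|V\|_2=\sqrt p$. Repeating its units shows that $\gamma=1/2$ is attainable for every $d\ge2p$.

## 6 Maximum-margin networks

One might hope that maximizing the margin avoids the bad networks above. For the row-$\ell_1$ norm and long sequences, it favors memorization. No network can have normalized margin above $2$ in this norm.

**Theorem 6.1 (Margin maximization below $p^2$).** *Let $d\ge3p$, and put*
$$\eta_0=CL^3\Big(\frac n{p^2}+\frac1\mu\Big),\qquad \eta_1=\eta_0+\sqrt{\frac{p\log(2nm)}n}.$$
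*If $\eta_1\le1/16$, then with probability at least $1-2/p$:*

1. *Some network with $\|V\|_{1,\infty}=1$ has $\gamma_\theta(S)\ge2-\eta_0$.*
2. *Every network with these two properties, including every margin maximizer, satisfies $\mathbb E_x\max\{\gamma_\theta(x),0\}\le C\eta_1$.*
3. *Some network has normalized margin at least $2-6\sqrt{\eta_1}$ and accuracy at most $C\sqrt{\eta_1}$.*

**Corollary 6.2 (Threshold at $p^2$).** *Let $p\to\infty$, $d\ge3p$, $\log^4p\le m\le\operatorname{poly}(p)$, and $n=\lceil p^\alpha\rceil$ for fixed $\alpha$. With probability $1-o(1)$, every maximizer of $\gamma_\theta(S)$ subject to $\|V\|_{1,\infty}=1$ satisfies, outside a set of inputs of probability $o(1)$,*
$$\gamma_\theta(x)\le o(1)\quad\text{if }1<\alpha<2,\qquad\qquad\gamma_\theta(x)\ge1/20\quad\text{if }\alpha>2.$$

The first case follows from Thm. 6.1 and Markov's inequality. The second follows from Thm. 5.3, since the Fourier solution has normalized margin at least $1/2$.

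## 7 Conclusion

Both sample complexities that Huang and Li obtain for general sine networks, $\widetilde{\mathcal O}(dp)$ from width and $\widetilde{\mathcal O}(p^2)$ from margin, are optimal on modular addition under their hypotheses. Improving the second requires a norm that rewards sharing neurons between classes, and Def. 5.2 measures the gain for every admissible norm.

Our lower bounds do not identify which interpolant gradient training selects. For exact maximizers, Thm. 6.1 controls the test margin but leaves the $0$–$1$ accuracy open. We have not optimized the logarithmic factors.

## A Proof outlines

**Lower bounds (Thms. 4.1 and 5.4).**

1. **Lattice memory.** The indicator of an affine lattice is an average of sine units. The lattice generated by $o(p)$ examples contains few test inputs (Lem. C.1).
2. **Lookup memory.** An output row of $\ell_1$-norm $A$ can distinguish about $pA^2$ training examples from fresh inputs (Lem. C.2).
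3. **Assembly.** We start from a correct network and split the labels into $K$ groups. For each group, one wrong class fires on unseen inputs. This costs norm $\mathcal O(1+A\varphi(K))$ and works for about $pKA^2$ examples.

**Upper bound (Thm. 5.3).**

1. **Envelopes.** At each scale, a set of rows of $V$ covers all other rows up to a small $\ell_1$ remainder. The mass of this cover is controlled by $\varphi$ (Lem. D.1).
2. **Shared sampling.** Sampling from the envelopes approximates all $p$ scores with the same $\widetilde{\mathcal O}(D^*)$ neurons (Lem. D.2).
3. **Counting.** A sign-pattern bound for narrow networks completes the proof.

**Maximum margin (Thm. 6.1).** One low-frequency unit per class attains margin close to $2$. Any network that does so is close to $-1$ on average, and additivity forces the correct score to be close to $-1$ on test inputs too.

## B Preliminary lemmas

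### B.1 Averages of sine units

Call $\xi(x)=\cos(\langle w,x\rangle+b)$ a *wave*. Since $\sum_ax_a=m$, the waves on $\mathcal X_m$ are exactly the bias-free sine units. They form a compact symmetric set that contains the constant $1$. Let $\|f\|_{\mathcal A}$ be the least $A\ge 0$ such that $f$ lies in $A$ times their convex hull.

The convex hull is compact, so every mixture of waves has norm at most $1$. A product of two waves is an average of two waves. Hence
$$\|fg\|_{\mathcal A}\le\|f\|_{\mathcal A}\|g\|_{\mathcal A}.$$
We also have $\|\mathbf 1[y=c]\|_{\mathcal A}\le1$, because
$$\mathbf 1[y(x)=c]=\frac1p\sum_{k\in[p]}\cos\frac{2\pi k(y(x)-c)}p.\tag{1}$$

**Lemma B.1 (Sampling).** *Consider at most $p$ functions $f_k$ with $\|f_k\|_{\mathcal A}\le A$, and an integer $R\ge6(A/\tau)^2L$. There are waves $\xi_{kr}$ such that*
$$\max_k\Big|f_k(x)-\frac AR\sum_{r=1}^R\xi_{kr}(x)\Big|\le\tau$$
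*at every training point, and at all inputs outside a set of probability at most $p^{-2}$.*

*Proof.* Draw the $\xi_{kr}$ independently from a distribution on waves with mean $f_k/A$. By Hoeffding's inequality, a fixed pair $(k,x)$ fails with probability at most $2e^{-3L}$. The number of failing training points, plus $p^2$ times the probability of the failing set, has expectation at most $2p(n+p^2)e^{-3L}<1$. Some draw makes it less than $1$. ∎

### B.2 Concentration of bags

Define the centered input
$$z(x)=\frac{x-(m/p)\mathbf 1}{\sqrt m}.$$
It is affine in $x$, with $\mathbb Ez=0$ and $\mathbb E[zz^\top]\preceq I/p$. Write $z=z'+z''$ for the centered contributions of the first $m-1$ tokens and of the last token. These two vectors are independent, and *each is separately independent of $y$*.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Thm. 2.10). If the $X_i$ are independent and $\sum_i\mathbb E|X_i|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$, then
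$$\mathbb P\Big[\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2v\ell}+b\ell\Big]\le2e^{-\ell}.\tag{2}$$

**Lemma B.2 (Norms and inner products).** *Let $\ell\ge1$.*

*(a) Except with probability $4pe^{-\ell}$, we have $\big|\|z\|^2-(1-1/p)\big|\le6\ell^{3/2}/\sqrt\mu$. Moreover, $\mathbb E\|z\|^4\le2$ and*
$$\beta:=\mathbb P[\|z\|^2<1/4]\le Ce^{-\kappa p^{1/3}}.$$

*(b) Let $\Omega\subseteq[p]$, and let $g:\mathcal X_m\to[-1,1]$ vanish when $y\notin\Omega$. Let $u$ be a sum of at most $n$ independent copies of $gz-\mathbb E[gz]$, and let $x\sim P$ be independent of $u$. Except with probability $4pe^{-\ell}$,*
$$|\langle u,z(x)\rangle|\le12\ell^{3/2}\Big(\frac{\sqrt{n|\Omega|}}p+\frac1{\sqrt\mu}\Big).$$

*Proof.* For each token $a$, the variable $\sqrt\mu\,z_a$ is a sum of $m$ independent centered terms of size at most $1$ and variance at most $\mu/(mp)$. Since $e^t\le1+t+t^2$ on $[-1,1]$,
$$\mathbb Ee^{\pm\sqrt\mu z_a}\le e^{\mu/p}.\tag{3}$$

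(a) Let $z^{[j]}$ be the contribution of the first $j$ tokens to $z$. Expanding the square gives
$$\|z\|^2-(1-1/p)=\frac2{\sqrt m}\sum_{j=1}^mz^{[j-1]}_{s_j}=\frac2m\sum_{i<j}\big(\mathbf 1[s_i=s_j]-1/p\big).\tag{4}$$
Put $t=2\ell/\sqrt\mu$. By (3) and Doob's maximal inequality, $\max_j\|z^{[j]}\|_\infty\le t$ except with probability $2pe^{-\ell}$. The middle expression in (4) is a martingale. Multiply its $j$th term by $\mathbf 1[\|z^{[j-1]}\|_\infty\le t]$. Azuma's inequality bounds the resulting sum by $2t\sqrt{2\ell}$ in absolute value, except with probability $2e^{-\ell}$. This proves the first claim.

The terms on the right of (4) are uncorrelated, so $\mathbb E\|z\|^4\le1+2/p\le2$. If $m\le p/2$, then $\|z\|^2=\|x\|^2/m-m/p\ge1/2$, so $\beta=0$. Otherwise $\mu>p/2$, and the first claim with $\ell=\kappa p^{1/3}$ bounds $\beta$. Bounded values of $p$ are absorbed in $C$.

(b) For $k\ge2$ we have $|t|^k/k!\le2(\cosh t-1)$. Thus (3) gives $\mathbb E|z_a|^k\le4k!\,\mu^{1-k/2}/p$. By independence and Jensen's inequality,
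$$\mathbb E|gz_a|^k\le2^{k-1}\frac{|\Omega|}p\big(\mathbb E|z'_a|^k+\mathbb E|z''_a|^k\big)\le2^k\frac{|\Omega|}p\,\mathbb E|z_a|^k.$$
So (2) applies to $u_a$ with $v=32n|\Omega|/p^2$ and $b=2/\sqrt\mu$. Except with probability $2pe^{-\ell}$,
$$\|u\|_\infty\le8\sqrt{n|\Omega|\ell}/p+2\ell/\sqrt\mu.$$
Given $u$, Hoeffding's inequality over the tokens of $x$ yields $|\langle u,z(x)\rangle|\le\sqrt{2\ell}\,\|u\|_\infty$, except with probability $2e^{-\ell}$. ∎

**Lemma B.3 (Subspaces contain few inputs).** *For any linear subspaces $U_0,\dots,U_{p-1}\subseteq\mathbb R^p$,*
$$\mathbb P[z(x)\in U_{y(x)}]\le\frac8{p^2}\sum_c\dim U_c+\beta.$$

*Proof.* Let $\Pi_c$ be the orthogonal projection onto $U_c$. Then
$$\mathbb E\big[\|\Pi_cz\|^2\mid y=c\big]\le2\mathbb E\|\Pi_cz'\|^2+2\mathbb E\|\Pi_cz''\|^2=2\mathbb E\|\Pi_cz\|^2\le\frac{2\dim U_c}p.$$
If $z\in U_y$ and $\|z\|^2\ge1/4$, then $\|\Pi_yz\|^2\ge1/4$. Average over the uniform label and apply Markov's inequality. ∎

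### B.3 Admissible norms

An admissible norm is monotone in the absolute values of the entries. Indeed, a matrix dominated entrywise by $|V|$ is a convex combination of sign changes of $V$.

**Lemma B.4 (Blocks).** *Let $c_1,\dots,c_K$ be distinct rows and $J_1,\dots,J_K$ disjoint column sets, with $\sum_{j\in J_k}|V_{c_kj}|\ge A>0$ for every $k$. Then*
$$N(V)\ge A\,\varphi(\lceil K/2\rceil).$$
*Moreover, $\varphi$ is nondecreasing and $1/p\le\varphi(1)\le1$.*

*Proof.* Suppose first that every $|J_k|\le\lfloor d/K\rfloor$. Enlarge the sets to disjoint sets of exactly that size. Take absolute values, delete all entries outside the blocks $\{c_k\}\times J_k$, and average over the column permutations that preserve each $J_k$. None of these operations increases $N$. The result dominates a permuted copy of $AE_K$, so $N(V)\ge A\varphi(K)$. Applying this to $K$ blocks of $E_{K_0}$ shows that $\varphi(K)\le\varphi(K_0)$ for $K\le K_0$.

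In general, put $K'=\lceil K/2\rceil$. Each of the $K'$ smallest sets has size at most $d/(K-K'+1)\le d/K'$, so the first case applies to them.

Finally, the matrix with all entries $1/d$ has norm $1$. It dominates $E_1$, and it is a sum of $p$ permuted copies of $E_1$. ∎

## C Proofs of the lower bounds

### C.1 Lattice memory (Thm. 4.1)

For $T\subseteq\mathcal X_m$, let $\Lambda(T)$ be the set of integer combinations of points of $T$ whose coefficients sum to $1$. In particular, $\Lambda(\emptyset)=\emptyset$. Since $z$ is affine, $x\in\Lambda(T)$ implies $z(x)\in\operatorname{span}z(T)$.

**Lemma C.1 (Lattice indicators).** $\|\mathbf 1_{\Lambda(T)}\|_{\mathcal A}\le1$.

*Proof.* Assume $T\neq\emptyset$ and fix $x_0\in T$. Then $\Gamma=\Lambda(T)-x_0$ is a subgroup of $\mathbb Z^p$. Draw $w$ from Haar measure on its annihilator in $(\mathbb R/2\pi\mathbb Z)^p$. The annihilator of this annihilator is $\Gamma$. Orthogonality of characters therefore gives $\mathbb E_w\cos\langle w,x-x_0\rangle=\mathbf 1[x-x_0\in\Gamma]$. ∎

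*Proof of Thm. 4.1.* Let $T_c$ be the set of training points with label $c$, and let $\Lambda_c=\Lambda(T_c)$. The label is additive modulo $p$, so every input in $\Lambda_c$ has label $c$. Define
$$f_c=(1-\eta/4)\,\mathbf 1_{\Lambda_c}-(\eta/4)\,\mathbf 1[y=c].$$
Then $\|f_c\|_{\mathcal A}\le1$. Every wrong class has score $0$. The correct class has score $1-\eta/2$ if $x\in\Lambda_{y(x)}$, and $-\eta/4$ otherwise.

Apply Lem. B.1 with $A=1$ and $\tau=\eta/10$, and set unused columns of $V$ to zero. The resulting network has $\|V\|_{1,\infty}=1$ and training margin at least $1-\eta/2-\eta/5\ge1-\eta$. Wherever the approximation holds and $x\notin\Lambda_{y(x)}$, the correct class has strictly the lowest score. Lem. B.3 with $U_c=\operatorname{span}z(T_c)$ gives
$$\operatorname{acc}(\theta)\le8n/p^2+\beta+p^{-2}\le Cn/p^2.\qquad∎$$

### C.2 Lookup memory

**Lemma C.2 (Recognizing the training set).** *Suppose $nP_{\max}\le1/2$, and fix $\Omega\subseteq[p]$. With probability at least $1-p^{-2}$, there is a function $f$ such that:*

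1. $\|f\|_{\mathcal A}\le CL^{3/2}\big(1+\sqrt{n|\Omega|}/p\big)$;
2. *$f(x)\ge1$ for every $x\in S$ with $y(x)\in\Omega$ and $\|z(x)\|^2\ge1/4$;*
3. $\mathbb P_x[x\notin S,\ f(x)>1/4]\le p^{-2}$.

*Proof.* **An exact formula.** Let $n(x)$ be the multiplicity of $x$ in $S$, and put
$$\nu(x)=\mathbf 1[y(x)\in\Omega]\,\big(n(x)-nP(x)\big).$$
Let $\xi$ be a wave whose weights and phase are independent and uniform modulo $2\pi$. Then $\mathbb E_\xi[\xi(x)\xi(x')]=\frac12\mathbf 1[x=x']$. Define
$$u_\xi=\sum_{x'}\nu(x')\xi(x')z(x'),\qquad t_\xi(x)=\langle u_\xi,z(x)\rangle.$$
It follows that
$$F(x):=32\,\mathbb E_\xi[\xi(x)t_\xi(x)]=16\,\nu(x)\|z(x)\|^2.$$
Thus $F\ge2$ at the points in item 2, and $F\le0$ outside $S$.

**Replacing the affine factor.** For $\ell\ge1$ chosen below, put
$$B=26\ell^{3/2}\big(1+\sqrt{n|\Omega|}/p\big).$$
The triangle wave
$$\psi(t)=\frac{8B}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi t}{2B}$$
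equals $t$ on $[-B,B]$, and its coefficients have absolute sum $B$. Set
$$f(x)=32\,\mathbb E_\xi\big[\xi(x)\,\psi(t_\xi(x))\big].$$
Each $t_\xi$ is affine in $x$, so $\|f\|_{\mathcal A}\le32B$. Also,
$$|f(x)-F(x)|\le\Delta(x):=64\,\mathbb E_\xi\big[|t_\xi(x)|\,\mathbf 1[|t_\xi(x)|>B]\big].$$

**Bounding the replacement error.** Let $x^{(0)}$ be a fresh input, and write $z_i=z(x^{(i)})$ for $0\le i\le n$. Fix $\xi$ and put $g=\mathbf 1[y\in\Omega]\,\xi$. Then
$$u_\xi=\sum_{j=1}^n\big(g(x^{(j)})z_j-\mathbb E[gz]\big).$$
In $t_\xi(x^{(i)})$, Lem. B.2(b) controls the terms with $j\ne i$. Since $\|\mathbb E[gz]\|\le1$, the term $j=i$, if present, has size at most $\|z_i\|^2+\|z_i\|$. This is at most $14\ell^{3/2}$ on the event in Lem. B.2(a). Hence
$$\mathbb P\big[|t_\xi(x^{(i)})|>B\big]\le8pe^{-\ell}.$$
Furthermore, $|t_\xi(x^{(i)})|\le\sum_{j=1}^n(\|z_j\|+1)\|z_i\|$, so its second moment is at most $6n^2$. Cauchy–Schwarz and Fubini give
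$$\mathbb E\Delta(x^{(i)})\le Cn\sqrt p\,e^{-\ell/2}.$$

Take $\ell$ to be a large constant multiple of $L$, so that $\mathbb P[\Delta(x^{(i)})>1/4]\le p^{-4}/(n+1)$ for every $i$. Use a union bound for $i\ge1$ and Markov's inequality over $S$ for $i=0$. With probability at least $1-p^{-2}$, we obtain both $\Delta\le1/4$ on $S$ and $\mathbb P_x[\Delta(x)>1/4]\le p^{-2}$. All three items follow. ∎

### C.3 Assembly (Thm. 5.4)

**Step 1: parameters.** Let $K_0$ attain the maximum defining $D^*(\gamma)$, and put $A_0=1/(\gamma\varphi(K_0))\ge1$. Let $C_1$ be a large constant, fixed in Step 4. Choose the constants in the theorem so that $d\ge C_1L$ and $n\le pD(\gamma)/(C_1L^4)$. Define
$$D'=\min\Big\{K_0A_0^2,\frac d{C_1L}\Big\},\qquad K=\min\{K_0,\lfloor D'\rfloor\},\qquad A=\min\{A_0,\sqrt{D'/K}\}.$$
Then $K,A\ge1$, $D'/2\le KA^2\le D'$, and $D'\ge D(\gamma)/(C_1L)$. Together with monotonicity of $\varphi$, this gives
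$$A\varphi(K)\le\frac1\gamma,\qquad \frac{D(\gamma)}{2C_1L}\le KA^2\le\frac d{C_1L},\qquad n\le\frac{2pKA^2}{L^3}.\tag{5}$$

**Step 2: groups of labels.** Partition $\mathbb Z_p$ into nonempty intervals $G_1,\dots,G_K$ of length at most $h=\lceil p/K\rceil$. With $H=\{0,\dots,h-1\}$, put
$$\chi_k(c)=\frac{|(c+H)\cap(G_k+H)|}h.$$
This function is nonnegative and equals $1$ on $G_k$. It vanishes outside $\Omega_k=G_k+H-H$, and $|\Omega_k|\le3h\le6p/K$. It is a convolution of two indicators divided by $h$. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $\sqrt{|G_k+H|\,|H|}/h\le\sqrt2$. Thus $\|\chi_k\circ y\|_{\mathcal A}\le\sqrt2$. Write $k(c)$ for the index of the group containing $c$.

**Step 3: a memory for each group.** We construct functions $f_k$ with $\|f_k\|_{\mathcal A}\le CA$, where $C$ does not depend on $C_1$. They satisfy $f_k\ge1$ at all training points with labels in $\Omega_k$.

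If $A\ge L^{3/2}$, apply Lem. C.2 to each $\Omega_k$. The norm bound follows from the last inequality in (5). Except with probability $Kp^{-2}+n\beta$, all applications succeed and every training point has $\|z\|^2\ge1/4$. In that case,
$$\mathbb P_x[f_{k(y)}(x)>1/4]\le nP_{\max}+1/p.\tag{6}$$

If $A<L^{3/2}$, let $T_k$ be the set of training points with labels in $\Omega_k$, and take $f_k=\mathbf 1_{\Lambda(T_k)}$. If $c\in\Omega_k$, then all of $G_k$ lies within cyclic distance $2h-2$ of $c$. Hence $\sum_k|G_k||T_k|\le4hn$. By Lem. B.3 and (5),
$$\mathbb P_x[f_{k(y)}(x)>1/4]\le\frac{64n}{pK}+\beta\le\frac{128C_1nL^4}{pD(\gamma)}+\beta.\tag{7}$$

**Step 4: the network.** Choose $c_k\in G_{k+1}$, with indices taken cyclically. These labels are distinct, and $c_k\notin G_k$ unless $K=1$. Define
$$g_k=4\,(1-\mathbf 1[y=c_k])\,\chi_k(y)\,(1-f_k),\qquad s^*_c=\mathbf 1[y=c]+\sum_{k:\,c_k=c}g_k.$$
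Then $\|g_k\|_{\mathcal A}\le C_0A$, with $C_0$ independent of $C_1$. The correct score $s^*_y$ always equals $1$. At training points every $g_k$ is nonpositive, so the margin is at least $1$. If $y(x)\in G_k\setminus\{c_k\}$ and $f_k(x)\le1/4$, the wrong score $s^*_{c_k}(x)$ is at least $3$.

We realize the two parts of $s^*$ on disjoint columns, each to accuracy $1/8$.

For the first part, replace the average in (1) by an average over $R_0=\lfloor d/4\rfloor$ random frequencies. For large $C_1$, Hoeffding's inequality gives a choice that is accurate at all $p$ values of $y-c$. Expanding the cosine of a difference uses $2R_0$ units shared by all classes, with output weights of size at most $1/R_0$. This part has $N$-norm at most $d/R_0\le8$.

For the second part, apply Lem. B.1 to the $g_k$ with $R=\lfloor d/(2K)\rfloor$. By (5), $R\ge d/(4K)\ge C_1A^2L/4$, which suffices once $C_1$ is large relative to $C_0^2$. The nonzero output weights equal $C_0A/R$. This part is therefore dominated by a permuted copy of $4C_0AE_K$, and has $N$-norm at most $4C_0/\gamma$.

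We have used $2R_0+KR\le d$ units. The training margin is at least $1/2$ and $N(V)\le8+4C_0/\gamma$, so the $N$-margin is at least $\kappa\gamma$.

A test input can be classified correctly only if $f_{k(y)}(x)>1/4$, or it lies in the exceptional set of Lem. B.1, or $K=1$ and $y=c_1$. Bounds (6) and (7) now give the stated accuracy. ∎

## D Proof of the upper bound

In this section $N(V)=1$, $\tau\in(0,1]$, and
$$Q=2\tau^2D^*(\tau)\log(ep).$$

**Lemma D.1 (Envelopes).** *For every $t\ge\tau$, there is a vector $\omega\in[0,\infty)^d$ such that*
$$t\|\omega\|_1\le Q\qquad\text{and}\qquad\sum_j(|V_{cj}|-\omega_j)_+\le t\quad\text{for every row }c.$$

*Proof.* Choose $\mathcal C\subseteq[p]$ to maximize
$$\sum_j\max_{c\in\mathcal C}|V_{cj}|-t|\mathcal C|,$$
where an empty maximum is $0$. Put $\omega_j=\max_{c\in\mathcal C}|V_{cj}|$. Adding a row cannot improve the objective, which proves the second inequality.

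If $\mathcal C$ is empty, the first inequality is trivial. Otherwise, assign each column to a row of $\mathcal C$ that attains its maximum. Let $A_1\ge A_2\ge\cdots$ be the total masses assigned to these rows, so that $\sum_KA_K=\|\omega\|_1$. Removing a row loses at most its assigned mass, so every $A_K\ge t$.

Put $K'=\lceil K/2\rceil$. Lem. B.4, applied to the first $K$ rows, gives $A_K\varphi(K')\le1$. Since $A_K\ge\tau$, the index $K'$ is feasible in the definition of $D^*(\tau)$. Therefore
$$A_K^2\le\frac1{\varphi(K')^2}\le\frac{\tau^2D^*(\tau)}{K'}\le\frac{2\tau^2D^*(\tau)}K.$$
Summing over $K\le|\mathcal C|\le p$ gives $t\|\omega\|_1\le\sum_KA_K^2\le Q$. ∎

**Lemma D.2 (Shared sparsification).** *For every nonempty $T\subseteq\mathcal X_m$, there is a sine network of width at most*
$$C\,D^*(\tau)\log^3(2p/\tau)\log(4p|T|)$$
*whose scores are all within $2\tau$ of those of $s^\theta$ on $T$.*

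*Proof.* Put $I=\lceil\log_2(p/\tau)\rceil$ and $t_i=2^i\tau$. Let $\omega^i$ be the envelope at level $t_i$. By Lem. B.4, every row of $V$ has $\ell_1$-norm at most $1/\varphi(1)\le p\le t_I$.

Start from $U^I=V$. For $i=I-1,\dots,0$, obtain $V^i$ by clipping column $j$ of $U^{i+1}$ to $[-\omega^i_j,\omega^i_j]$, and set $U^i=U^{i+1}-V^i$. Then
$$|U^i_{cj}|\le(|V_{cj}|-\omega^i_j)_+.$$
So the rows of $U^i$ have $\ell_1$-norm at most $t_i$, and those of $V^i$ at most $2t_i$. We have $V=U^0+\sum_{i<I}V^i$, and discarding $U^0$ changes each score by at most $\tau$.

If $\omega^i=0$ then $V^i=0$. At every other level, draw $M$ independent columns, choosing $j$ with probability $\omega^i_j/\|\omega^i\|_1$. For fixed $c$ and $x$, one draw gives the unbiased estimate
$$Z=\frac{\|\omega^i\|_1}{\omega^i_j}V^i_{cj}\sin\big((Wx)_j\big)$$
of $(V^i\sin(Wx))_c$. It satisfies
$$|Z|\le\|\omega^i\|_1\le Q/\tau,\qquad\mathbb EZ^2\le\|\omega^i\|_1\sum_j|V^i_{cj}|\le2Q.$$

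The sum of $Z/M$ over all draws and levels is the score of a network of width at most $IM$. Apply (2) with $v=2IQ/M$, $b=Q/(\tau M)$ and $\ell=\log(4p|T|)$. For $M=\lceil16IQ\ell/\tau^2\rceil$, the deviation is at most $\tau$ at all $p|T|$ pairs $(c,x)$ with probability at least $1/2$. ∎

*Proof of Thm. 5.3.* Rescale so that $N(V)=1$. Put $\tau=\gamma/10$ and $L_+=\log(2nmp/\gamma)$. On any $2n$ inputs, the scores can be approximated within $\gamma/5$ by a network of a fixed width $R\le CD(\tau)L_+^4$. We use Lem. D.2 if $D^*(\tau)\le d$, and the network itself otherwise.

**Counting patterns.** The identity
$$\sin\langle w,x\rangle=\operatorname{Im}\prod_a(\cos w_a+\mathrm i\sin w_a)^{x_a}$$
makes each score of a width-$R$ network a polynomial of degree at most $m+1$ in $3Rp$ real variables. On $2n$ fixed inputs, the subset where the margin is below $\gamma/2$ is determined by the signs of at most $2np$ such polynomials.

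Any $q$ polynomials of degree at most $r\ge1$ in $k$ variables realize at most $(4eqr)^k$ patterns of negative and nonnegative values (Anthony and Bartlett, 1999, Thm. 8.3; the case $q<k$ is trivial). The number of possible subsets is therefore at most $\Pi=\exp(CRpL_+)$.

**Symmetrization.** Let $\varepsilon n\ge8$. Let $\mathcal E$ be the event that some network has $N(V)=1$, $\gamma_\theta(S)\ge\gamma$ and $\mathbb P_x[\gamma_\theta(x)<\gamma/10]>\varepsilon$. On $\mathcal E$, fix such a network and draw an independent sample $S'$ of size $n$. By the Chernoff bound, with probability at least $1/2$ its margin is below $\gamma/10$ at $\varepsilon n/2$ or more points of $S'$.

Approximate this network on $S\cup S'$. Margins change by at most $2\gamma/5$. The narrow network thus has margin at least $3\gamma/5$ on $S$, and below $\gamma/2$ at those points of $S'$.

Now swap the $i$th points of $S$ and $S'$ independently with probability $1/2$, which preserves their joint law. A fixed subset of at least $\varepsilon n/2$ of the $2n$ points avoids $S$ with probability at most $2^{-\varepsilon n/2}$. Hence
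$$\mathbb P[\mathcal E]\le2\Pi\,2^{-\varepsilon n/2}.$$
This is at most $\delta$ for $\varepsilon=C(RpL_++\log(1/\delta))/n$. ∎

## E Proofs for maximum-margin networks

**Lemma E.1 (Conditioning on the label).** *If $\|f\|_{\mathcal A}\le1$, then $\mathbb E[1+f\mid y=c]\le9\,\mathbb E[1+f]$ for every $c$.*

*Proof.* By convexity, it suffices to treat $f=-\cos\vartheta$ with $\vartheta$ affine in $x$. Draw a sequence conditioned on $y=c$. Let $u$ be the bag of its first token and $v$ the bag of the remaining tokens. Each has its unconditioned marginal law. Draw $u'$ and $v'$ from these laws, independently of each other and of $(u,v)$. Then
$$\vartheta(u+v)=\vartheta(u+v')+\vartheta(u'+v)-\vartheta(u'+v'),$$
and each of the three inputs on the right has law $P$. Since $1-\cos t=|1-e^{\mathrm it}|^2/2$, the triangle inequality and Cauchy–Schwarz give
$$1-\cos(t_1+t_2-t_3)\le3\sum_{i=1}^3(1-\cos t_i).$$
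Take expectations. ∎

*Proof of Thm. 6.1.* **Item 1.** Put
$$u_c=\sum_{i:\,y(x^{(i)})=c}z(x^{(i)}),\qquad s^\theta_c(x)=-\cos\big(\pi\langle u_c,z(x)\rangle\big).$$
This network uses $p$ units and has $\|V\|_{1,\infty}=1$. The label is independent of each single token, so $\mathbb E[\mathbf 1[y=c]z]=0$. We may therefore apply Lem. B.2(b) to $u_c$ with the $i$th example omitted, and Lem. B.2(a) to that example.

Take $\ell=3L$ and a union bound over $i$ and $c$. With probability at least $1-1/p$,
$$\Big|\langle u_c,z(x^{(i)})\rangle-\mathbf 1[y(x^{(i)})=c]\Big|\le\Delta:=CL^{3/2}\Big(\frac{\sqrt n}p+\frac1{\sqrt\mu}\Big)\quad\text{for all }i,c.$$
The training margin is then at least $2-\pi^2\Delta^2\ge2-\eta_0$.

**Item 2.** Every wave is $\sin\langle w,x\rangle$ for some $w\in[0,2\pi)^p$. Rounding $w$ to a grid of spacing $1/(nm)$ changes it by at most $1/n$, and the grid has at most $(7nm)^p$ points. By Hoeffding's inequality, with probability at least $1-1/p$, the empirical and population means of every wave differ by at most $C\sqrt{p\log(2nm)/n}$. The same then holds on their convex hull.

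Let $\theta$ have $\|V\|_{1,\infty}=1$ and $\gamma_\theta(S)\ge2-\eta_0$. Its scores lie in $[-1,1]$, so every wrong score on $S$ is at most $-1+\eta_0$. The average score $\bar s=p^{-1}\sum_cs^\theta_c$ has $\|\bar s\|_{\mathcal A}\le1$, and the empirical mean of $1+\bar s$ is at most $\eta_0+2/p\le2\eta_0$. By Lem. E.1,
$$\mathbb E\big[1+s^\theta_{y(x)}(x)\big]\le9\,\mathbb E[1+\bar s(x)]\le C\eta_1.\tag{8}$$
Since $\max\{\gamma_\theta(x),0\}\le1+s^\theta_{y(x)}(x)$, item 2 follows.

**Item 3.** Let $\theta$ be the network from item 1 and put $\tau=\sqrt{\eta_1}\le1/4$. Consider the scores
$$(1-\tau)s^\theta_c-\tau\mathbf 1[y=c].$$
By (1), the indicators can be realized exactly with $2p$ shared units and row $\ell_1$-norms at most $2$. The new network has width $3p$, row norms at most $1+\tau$, and training margin at least $2-4\tau$. Its normalized margin is therefore at least $2-6\tau$.

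Every wrong score is at least $-(1-\tau)$. The correct score can exceed this value only if $1+s^\theta_{y(x)}(x)>\tau$. By (8) and Markov's inequality, this has probability at most $C\sqrt{\eta_1}$. ∎
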